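# MAXIMAL COMPLEMENTARITY AND FINITE IDENTIFICATION IN STOCHASTIC FORWARD-DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable inclusion involving several maximally monotone operators and a cocoercive operator, the latter known through unbiased samples whose variance need not vanish. We arrange forward-Douglas-Rachford splitting so that its iterates and multipliers converge weakly almost surely. Our main result locates the random limit. In finite dimension, if the noise is nondegenerate along the primal-dual solution set and the square-summable relaxation parameters decay slowly enough, then the limit lies almost surely in the relative interior of that set. One explicit relaxation sequence works for all semialgebraic problems. Every problem admits a suitable sequence, and no sequence suits every problem. Under these conditions, in convex minimization, the limit is strictly complementary whenever some solution is, and all partly smooth terms are then identified in finite time. The same holds for exact three-operator splitting with a slowly vanishing Gaussian perturbation. In particular, perturbed Douglas-Rachford splitting almost surely finds the optimal partition of any solvable linear program in finitely many iterations.

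**Key words.** monotone inclusion, operator splitting, stochastic approximation, quasi-Fejér sequence, strict complementarity, manifold identification

**AMS subject classifications.** 47H05, 62L20, 90C15, 90C25

## 1. Introduction

Forward-Douglas-Rachford splitting [6, 26] and its three-operator extension [10] treat each set-valued term of a monotone inclusion by its own resolvent, and a cocoercive term by an explicit step. Cevher, Vũ and Yurtsever [7] replaced the explicit step by an unbiased estimate. They proved weak almost sure convergence to a random solution when the variances are summable, and rates under strong monotonicity. Stochastic variants with non-summable variances are studied in [9, 31]. These results do not say which solution is found.

The question matters because resolvents are used to produce structure: exact zeros, exact rank, exactly active constraints. One wants the iterates to acquire the structure of a solution after finitely many steps. This property is called identification, and there are two obstacles to it.

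The first is the noise. A sample that enters a resolvent keeps the associated multiplier from converging. For a single resolvent, this is overcome by dual averaging [12, 18] and by the normal map [24].

The second obstacle is present even without noise. With two resolvents the multipliers are often not unique, even if the solution is. The identification theorems for splitting methods [19, 21] assume that the particular multipliers *to which the algorithm converges* are strictly complementary. This is not a property of the problem. It can fail for an open set of starting points, although strictly complementary multipliers exist (Example 14). Interior-point methods do not have this defect [15].

We show that the noise, once it is kept out of the resolvents, removes the second obstacle. The setting is the following; the case $m=2$ is the inclusion of [7] with the identity metric.

**Problem 1.** Let $\mathcal H$ be a real separable Hilbert space, let $A_1,\dots,A_m\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $Q\colon\mathcal H\to\mathcal H$ be $\beta$-cocoercive for some $\beta>0$. Suppose that the primal-dual solution set

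$$\mathcal P=\Big\{(x,a_1,\dots,a_m)\ \Big|\ a_i\in A_ix\ \text{ for all } i,\quad \sum_{i=1}^m a_i+Qx=0\Big\}$$

is nonempty. Using the resolvents of the $A_i$ and unbiased estimates of $Q$, find a point of $\mathcal P$. If $\mathcal H$ is finite-dimensional, find a point of its relative interior $\operatorname{ri}\mathcal P$.

As in conic programming, we call the points of $\operatorname{ri}\mathcal P$ *maximally complementary*.

Section 2 collects the tools. Section 3 gives the algorithm and proves its weak almost sure convergence. Section 4 contains the main results: a general principle by which randomly perturbed Fejér sequences avoid the relative boundary of their target set (Theorem 8), and its application to Problem 1 (Theorem 10). Section 5 derives finite identification.

## 2. Notation, background and preliminary results

We use the notation of [2]. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$, and $\rightharpoonup$ denotes weak convergence. An operator $F$ is $\kappa$-cocoercive if $\langle Fz-Fz'\mid z-z'\rangle\ge\kappa\|Fz-Fz'\|^2$ for all $z,z'$. For a nonempty closed convex set $Z$, we write $d_Z$, $P_Z$ and $N_Z$ for its distance function, projector and normal cone. The class of proper lower semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$.

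Random sequences are defined on a probability space with a filtration $(\mathcal F_n)_{n\in\mathbb N}$, and starting points are deterministic. Given an adapted sequence $(z_n)$, we call $(\xi_n)$ a *noise* if each $\xi_n$ is $\mathcal F_{n+1}$-measurable and, for some $\sigma>0$ and every $n$,

$$\mathbf E[\xi_n|\mathcal F_n]=0,\qquad \mathbf E[\|\xi_n\|^2|\mathcal F_n]\le\sigma^2(1+\|z_n\|^2). \tag{1}$$

Throughout, $\mathcal G$ is a real separable Hilbert space.

**Lemma 1.**

(i) [27] *Let $U_n,\alpha_n,\zeta_n,\chi_n$ be nonnegative and $\mathcal F_n$-measurable. Suppose that $\sum_n(\alpha_n+\zeta_n)<\infty$ almost surely and that $\mathbf E[U_{n+1}|\mathcal F_n]\le(1+\alpha_n)U_n+\zeta_n-\chi_n$. Then, almost surely, $(U_n)$ converges and $\sum_n\chi_n<\infty$.*

(ii) [8, Proposition 2.3] *Let $Z\subset\mathcal G$ be nonempty and closed, and suppose that (i) applies to $U_n=\|z_n-p\|^2$ for each $p\in Z$. Then, on one event of probability one, $(\|z_n-p\|)$ converges for all $p\in Z$. If moreover the weak cluster points of $(z_n)$ lie in $Z$ almost surely, then $(z_n)$ converges weakly almost surely to a $Z$-valued random vector.*

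The next lemma is essentially known; see [1, 10] for (i) and [10, 30] for (ii).

**Lemma 2.** *Let $A,B$ be maximally monotone and let $C$ be $\beta$-cocoercive on $\mathcal G$. Let $\gamma\in\,]0,4\beta[$, and set $\kappa=1-\gamma/(4\beta)$ and*

$$F=J_{\gamma B}-J_{\gamma A}\circ(2J_{\gamma B}-\mathrm{Id}-\gamma C\circ J_{\gamma B}).$$

(i) *$F$ is $\kappa$-cocoercive.*

(ii) *If $z_n\rightharpoonup z$ and $Fz_n\to0$, then $J_{\gamma B}z_n\rightharpoonup J_{\gamma B}z$.*

*Proof.* For $z\in\mathcal G$, write $z=x+\gamma b$ with $b\in Bx$, and $2x-z-\gamma Cx=y+\gamma a$ with $a\in Ay$. Then $Fz=x-y=\gamma(a+b+Cx)$.

(i): Let $\Delta$ denote differences between two values of $z$. Since $\Delta z=\Delta x+\Delta F-\gamma\Delta a-\gamma\Delta C$,

$$\begin{aligned}\langle\Delta F\mid\Delta z\rangle&=\|\Delta F\|^2+\gamma\langle\Delta a\mid\Delta y\rangle+\gamma\langle\Delta b\mid\Delta x\rangle+\gamma\langle\Delta C\mid\Delta x-\Delta F\rangle\\&\ge\|\Delta F\|^2+\gamma\beta\|\Delta C\|^2-\gamma\|\Delta C\|\|\Delta F\|\ \ge\ \kappa\|\Delta F\|^2.\end{aligned}$$

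(ii): The operator $(y,b)\mapsto((A+C)y+b)\times(B^{-1}b-y)$ is maximally monotone. Its value at $(y_n,b_n)$ contains $(a_n+Cy_n+b_n,\ x_n-y_n)$, which tends strongly to $0$. Hence every weak cluster point $(x,b)$ of the bounded sequence $(y_n,b_n)$ is a zero of this operator, and $b\in Bx$. Also $x+\gamma b=z$, so $x=J_{\gamma B}z$. Since $x_n-y_n\to0$, the claim follows. ∎

**Lemma 3.** *In Problem 1, the following hold.*

(i) *$\mathcal P$ is convex.*

(ii) *Let $\mathcal H$ be finite-dimensional, and let $A_i=\partial f$ for some $i$ and some $f\in\Gamma_0(\mathcal H)$. Suppose that $a_i^\circ\in\operatorname{ri}\partial f(x^\circ)$ for some $(x^\circ,a^\circ)\in\mathcal P$. Then every $(x,a)\in\operatorname{ri}\mathcal P$ satisfies $\partial f(x)=\partial f(x^\circ)$ and $a_i\in\operatorname{ri}\partial f(x)$.*

*Proof.* (i): Let $(x,a),(x',a')\in\mathcal P$. The numbers $\langle x-x'\mid a_j-a_j'\rangle$ and $\langle x-x'\mid Qx-Qx'\rangle$ are nonnegative and sum to zero, so they all vanish. Therefore, for $(y,b)\in\operatorname{gra}A_j$, the function $(u,v)\mapsto\langle u-y\mid v-b\rangle$ is affine on the segment from $(x,a_j)$ to $(x',a_j')$, and thus nonnegative on it. By maximality, this segment lies in $\operatorname{gra}A_j$. The same argument applies to $Q$, and convexity follows.

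(ii): Since $\langle x-x'\mid a_i-a_i'\rangle=0$, the subgradient inequalities between any two points of $\mathcal P$ are equalities:

$$f(x')-f(x)=\langle a_i\mid x'-x\rangle=\langle a_i'\mid x'-x\rangle. \tag{2}$$

We also use the following elementary fact: if $b\in\partial f(u)$ and $f(u')-f(u)=\langle b\mid u'-u\rangle$, then $b\in\partial f(u')$.

Let $(x,a)\in\operatorname{ri}\mathcal P$, and write $(x,a)=t(x^\circ,a^\circ)+(1-t)(x',a')$ with $t\in\,]0,1[$ and $(x',a')\in\mathcal P$. If $b\in\partial f(x)$, then (2) shows that $\langle b-a_i\mid\cdot\rangle$ is nonpositive at $x^\circ-x$ and at $x'-x$. These vectors are negative multiples of each other, so both values vanish, and $b\in\partial f(x^\circ)$.

Conversely, by (2), the linear form $\langle\cdot\mid x-x^\circ\rangle$ attains its maximum over $\partial f(x^\circ)$ at the relative interior point $a_i^\circ$. It is therefore constant on this set, and $\partial f(x^\circ)\subset\partial f(x)$.

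Finally, $a_i'\in\partial f(x^\circ)$ by (2). Hence $a_i=ta_i^\circ+(1-t)a_i'\in\operatorname{ri}\partial f(x^\circ)$ by [29, Theorem 6.1]. ∎

In finite dimension, $f\in\Gamma_0(\mathcal H)$ is *partly smooth* at $x$ relative to a $C^2$ manifold $\mathcal M\ni x$ if three conditions hold: $f|_{\mathcal M}$ is $C^2$ near $x$; $\partial f$ is nonempty-valued on $\mathcal M$ near $x$ and continuous at $x$ relative to $\mathcal M$; and the normal space of $\mathcal M$ at $x$ is the subspace parallel to $\partial f(x)$.

**Lemma 4.** *Let $\mathcal H$ be finite-dimensional and $f\in\Gamma_0(\mathcal H)$. Suppose that $a_n\in\partial f(x_n)$, $x_n\to x$ and $a_n\to a\in\operatorname{ri}\partial f(x)$.*

(i) *If $f$ is partly smooth at $x$ relative to $\mathcal M$, then $x_n\in\mathcal M$ for all large $n$.*

(ii) *If $f$ is polyhedral, then $\partial f(x_n)=\partial f(x)$ for all large $n$.*

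*Proof.* (i): The subgradient inequality and lower semicontinuity give $f(x_n)\to f(x)$. The claim is then [16, Theorem 5.3] applied to $f-\langle a\mid\cdot\rangle$.

(ii): For large $n$, $\partial f(x_n)$ is the face of $\partial f(x)$ exposed by $x_n-x$. It contains $a_n$, which eventually lies in $\operatorname{ri}\partial f(x)$. So this face is the whole set. ∎

## 3. Weak almost sure convergence

We first record a convergence result for a general recursion; compare [5, 9].

**Lemma 5.** *Let $F\colon\mathcal G\to\mathcal G$ be $\kappa$-cocoercive with $Z=\operatorname{zer}F\neq\varnothing$. Let $(\lambda_n)$ and $(\tau_n)$ be positive sequences such that*

$$\theta:=2\kappa-\sup_n\lambda_n>0,\qquad\sum_n\lambda_n=\infty,\qquad\sum_n\tau_n^2<\infty. \tag{3}$$

*Let $(\xi_n)$ be a noise and let*

$$z_{n+1}=z_n-\lambda_nFz_n+\tau_n\xi_n. \tag{4}$$

*Then, almost surely, $Fz_n\to0$ and $(z_n)$ converges weakly to a point of $Z$.*

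*Proof.* Cocoercivity gives

$$(\forall z\in\mathcal G)(\forall p\in Z)\quad\|z-\lambda_nFz-p\|^2\le\|z-p\|^2-\theta\lambda_n\|Fz\|^2. \tag{5}$$

By (1), Lemma 1 applies with $\alpha_n=2\sigma^2\tau_n^2$ and $\zeta_n=\sigma^2\tau_n^2(1+2\|p\|^2)$. Thus, almost surely, $(z_n)$ is bounded and $\sum\lambda_n\|Fz_n\|^2<\infty$, whence $\liminf\|Fz_n\|=0$. The martingale series $\sum\tau_n\xi_n$ converges almost surely, because its conditional variances are summable.

Fix a sample path with these properties, and suppose that $\|Fz_n\|>2\varepsilon>0$ for infinitely many $n$. For such $n$, let $k>n$ be the first index with $\|Fz_k\|<\varepsilon$. Since $F$ is $\kappa^{-1}$-Lipschitz,

$$\kappa\varepsilon\le\|z_k-z_n\|\le\frac1\varepsilon\sum_{j\ge n}\lambda_j\|Fz_j\|^2+\Big\|\sum_{j=n}^{k-1}\tau_j\xi_j\Big\|.$$

The right-hand side tends to $0$, a contradiction. Hence $Fz_n\to0$. As $F$ is maximally monotone, the weak cluster points of $(z_n)$ lie in $Z$, and Lemma 1(ii) concludes. ∎

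In the following method, $r_{1,n},\dots,r_{m,n}$ are $\mathcal F_{n+1}$-measurable estimates of $Q\overline x_n$. They may coincide or be drawn separately. The step size $\gamma$ is constant.

**Algorithm 1** Unbiased stochastic forward-Douglas-Rachford splitting

> **for** $n=0,1,2,\dots$ **do**
> $\quad x_{i,n}=J_{m\gamma A_i}z_{i,n}$ and $a_{i,n}=(z_{i,n}-x_{i,n})/(m\gamma)$, for $i=1,\dots,m$
> $\quad\overline x_n=\frac1m\sum_ix_{i,n}$ and $\overline z_n=\frac1m\sum_iz_{i,n}$
> $\quad z_{i,n+1}=z_{i,n}+\lambda_n(2\overline x_n-\overline z_n-\gamma r_{i,n}-x_{i,n})$, for $i=1,\dots,m$
> **end for**

Note that $a_{i,n}\in A_ix_{i,n}$ for all $i$ and $n$.

**Theorem 6.** *In Problem 1, let $\gamma\in\,]0,4\beta[$ and $\kappa=1-\gamma/(4\beta)$, and suppose that (3) holds with $\tau_n=\lambda_n$. Suppose that, for some $\sigma_0$ and all $i$ and $n$,*

$$\mathbf E[r_{i,n}|\mathcal F_n]=Q\overline x_n,\qquad\mathbf E[\|r_{i,n}-Q\overline x_n\|^2|\mathcal F_n]\le\sigma_0^2(1+\|\overline x_n\|^2).$$

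*Then there is a $\mathcal P$-valued random vector $(x,a_1,\dots,a_m)$ such that, almost surely and for every $i$:*

(i) *$x_{i,n}\rightharpoonup x$ and $a_{i,n}\rightharpoonup a_i$;*

(ii) *$x_{i,n}-\overline x_n\to0$ and $\sum_ja_{j,n}+Q\overline x_n\to0$.*

*Proof.* Let $\mathcal G=\mathcal H^m$ with the scalar product $\frac1m\sum_i\langle z_i\mid z_i'\rangle$. In Lemma 2, let $A$ be the normal cone of the diagonal, $B=mA_1\times\dots\times mA_m$, and $C\colon(x_i)_i\mapsto(Q\overline x,\dots,Q\overline x)$. Then $C$ is $\beta$-cocoercive, and $J_{\gamma A}$ averages the components. Since $\overline z_n=\overline x_n+\gamma\sum_ja_{j,n}$,

$$Fz_n=\Big(x_{i,n}-\overline x_n+\gamma\Big(\sum_ja_{j,n}+Q\overline x_n\Big)\Big)_{1\le i\le m}. \tag{6}$$

The same formula holds at every point of $\mathcal G$. Hence the linear map $\Lambda\colon(x,a)\mapsto(x+m\gamma a_i)_i$ is a bijection from $\mathcal P$ onto $Z=\operatorname{zer}F$.

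Algorithm 1 is the recursion (4) with $\tau_n=\lambda_n$ and

$$\xi_n=\gamma(Q\overline x_n-r_{i,n})_{1\le i\le m}. \tag{7}$$

This is a noise, because resolvents are nonexpansive. Both claims follow from Lemma 5, Lemma 2(ii) and (6). ∎

**Remark 7.**

(i) Without noise, Algorithm 1 is the product-space method of [26] with its two resolvent steps exchanged. For $m=1$ it is the normal-map method of [24].

(ii) The order of the steps matters. Consider the sampled map of [7, Algorithm 1] on $\mathbb R$ with $B=0$, $A=N_{[0,\infty[}$, $Q\equiv1$, and $r$ uniform on $\{-1,3\}$. It is $z\mapsto\max\{z-\gamma r,0\}$. Its mean has the unique fixed point $\gamma$, whereas the solution is $0$. In Algorithm 1 the samples enter linearly, so there is no such bias.

## 4. Almost sure maximal complementarity

For a positive square-summable sequence $(\tau_n)$, set

$$\rho_n=\Big(\sum_{k\ge n}\tau_k^2\Big)^{1/2},\qquad\varepsilon_n=\frac{\tau_n^2}{\rho_n^2}=1-\frac{\rho_{n+1}^2}{\rho_n^2}.$$

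Thus $\rho_n$ measures the noise still to come at time $n$, and $\varepsilon_n$ is the fraction of its variance spent at step $n$.

### 4.1. Perturbed Fejér sequences avoid the relative boundary

**Theorem 8.** *Let $Z\subset\mathcal G$ be nonempty, closed and convex, and suppose that $V=\operatorname{span}(Z-Z)$ is finite-dimensional. Let $(\lambda_n)$ be positive and bounded, and let $(\tau_n)$ be positive and square-summable. Let*

$$z_{n+1}=y_n+\tau_n\xi_n,$$

*where $y_n$ is $\mathcal F_n$-measurable and $(\xi_n)$ is a noise. Set $d_n=d_Z(z_n)$, and assume the following.*

(a) *For every $R>0$ there is a nondecreasing function $g_R\colon[0,\infty[\,\to[0,1]$ such that, whenever $\|z_n\|\le R$,*

$$(\forall p\in Z)\quad\|y_n-p\|^2\le\|z_n-p\|^2-\lambda_ng_R(d_n)d_n^2. \tag{8}$$

(b) *There is $\nu>0$ such that*

$$(\forall n\in\mathbb N)(\forall w\in V)\quad\mathbf E\big[|\langle\xi_n\mid w\rangle|\,\big|\mathcal F_n\big]\ge\nu\|w\|. \tag{9}$$

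(c) *For all $R>0$ and $K\ge1$,*

$$\varepsilon_n=o\big(\lambda_n\,g_R(\rho_n/K)\big). \tag{10}$$

*Then, almost surely:*

(i) *$d_n=O(\rho_n^{\vartheta})$ for every $\vartheta\in\,]0,1[$, and $(z_n)$ converges strongly to a point $z_\infty\in Z$;*

(ii) *$z_\infty\in\operatorname{ri}Z$.*

The proof shows that $z_n$ comes within $\rho_n$ of $Z$ infinitely often. At each such time, a change of measure of bounded cost makes the sequence follow a target that moves inside $Z$, away from the relative boundary. A zero-one law then concludes.

*Proof.* By (1), (8) and Lemma 1, almost surely $(\|z_n-p\|)$ converges for all $p\in Z$. In particular, $(z_n)$ is bounded. By (10), $\varepsilon_n\to0$.

Fix $z^\circ\in\operatorname{ri}Z$ and $r\in\,]0,1]$ such that $z^\circ+w\in Z$ for all $w\in V$ with $\|w\|\le r$. Fix a positive integer $R\ge\|z^\circ\|$, and set

$$g=g_{R+2},\qquad s^2=\sigma^2(1+(R+2)^2),\qquad\Omega_R=\{\textstyle\sup_n\|z_n\|\le R\}.$$

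It suffices to prove the claims almost surely on $\Omega_R$.

*Step 1: convergence.* Taking $p=P_Zz_n$ in (8), we obtain on $\{\|z_n\|\le R\}$

$$\mathbf E[d_{n+1}^2|\mathcal F_n]\le d_n^2-\lambda_ng(d_n)d_n^2+s^2\tau_n^2.$$

Choose $n_0$ such that $\lambda_ng(\rho_n)\ge(s^2+2)\varepsilon_n$ for $n\ge n_0$. If $d_n\ge\rho_n$, then $\tau_n^2\le\varepsilon_nd_n^2$. Hence, for $n\ge n_0$,

$$\mathbf E[d_{n+1}^2|\mathcal F_n]\le(1-2\varepsilon_n)d_n^2\le\frac{\rho_{n+1}^4}{\rho_n^4}d_n^2\quad\text{on }\{\|z_n\|\le R,\ d_n\ge\rho_n\}. \tag{11}$$

If $d_n<\rho_n$, then $\varepsilon_nd_n^2\le\tau_n^2$. In both cases, on $\{\|z_n\|\le R\}$,

$$\mathbf E[d_{n+1}^2|\mathcal F_n]\le\frac{\rho_{n+1}^2}{\rho_n^2}d_n^2+(1+s^2)\tau_n^2.$$

Let $\vartheta\in\,]0,1[$. Set $U_n=d_n^2/\rho_n^{2\vartheta}$ if $\max_{k\le n}\|z_k\|\le R$, and $U_n=0$ otherwise. Then, for $n\ge n_0$,

$$\mathbf E[U_{n+1}|\mathcal F_n]\le U_n+(1+s^2)\tau_n^2/\rho_{n+1}^{2\vartheta}.$$

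The last term is summable, since $\rho_{n+1}/\rho_n\to1$ and $\sum\tau_n^2/\rho_n^{2\vartheta}\le\int_0^{\rho_0^2}t^{-\vartheta}dt$. Lemma 1(i) gives $d_n=O(\rho_n^\vartheta)$ on $\Omega_R$.

The bounded sequence $(P_Zz_n)$ lies in the finite-dimensional set $Z$, so it has a strong cluster point $z_\infty\in Z$. Since $d_n\to0$ and $(\|z_n-z_\infty\|)$ converges, $z_n\to z_\infty$. This proves (i). If $V=\{0\}$, then (ii) is trivial, so assume $V\ne\{0\}$.

*Step 2: on $\Omega_R$, almost surely $d_n<\rho_n$ infinitely often.* Let $N\ge n_0$, and let $T$ be the first $n\ge N$ such that $\|z_n\|>R$ or $d_n<\rho_n$. By (11), $(d_n^2/\rho_n^4)_{n\ge N}$ stopped at $T$ is a nonnegative supermartingale, so it is almost surely bounded. On $\{T=\infty\}$ it is at least $\rho_n^{-2}$, which tends to infinity. Hence $T<\infty$ almost surely, for every $N$.

*Step 3: a moving target.* Define the constants

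$$b=\frac{2s(2R+1)}{\nu^2},\qquad C=2(s^2+1+bs),\qquad K=\frac{\sqrt{8(1+C)}}{r}\ge1.$$

By (10), there is $n_1$ such that, for every $k\ge n_1$,

$$K\rho_k\le1,\qquad K(b+2R+1)\tau_k\le\rho_k,\qquad2bsK^2\varepsilon_k\le\lambda_kg(\rho_k/K). \tag{12}$$

We claim that, for every $n\ge n_1$,

$$\mathsf P(z_\infty\in\operatorname{ri}Z\,|\,\mathcal F_n)\ge\tfrac14\exp(-K^2b^2)\quad\text{on }G_n=\{\|z_n\|\le R,\ d_n<\rho_n\}. \tag{13}$$

Fix $n\ge n_1$. In Steps 3 to 5 we work on $G_n\in\mathcal F_n$. Set $p_n=P_Zz_n$ and $e=z^\circ-p_n\in V$, so that $\|e\|\le2R+1$. For $k\ge n$, define

$$\delta_k=K\tau_k^2/\rho_n,\qquad p_{k+1}=p_k+\delta_ke.$$

Since $\sum_{k\ge n}\delta_k=K\rho_n\le1$, every $p_k$ lies on the segment $[p_n,z^\circ]\subset Z$, and $\|p_k\|\le R+1$. The limit of $(p_k)$ is $p_\infty=(1-K\rho_n)p_n+K\rho_nz^\circ$. By convexity, $p_\infty+w\in Z$ for all $w\in V$ with $\|w\|\le Kr\rho_n$.

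Now let $T$ be the first $k\ge n$ such that $\|z_k-p_k\|>Kr\rho_n/2$. On $\{T=\infty\}$ we have $z_\infty\in Z$ and $\|z_\infty-p_\infty\|\le Kr\rho_n/2$, so $z_\infty\in\operatorname{ri}Z$. It remains to bound $\mathsf P(T=\infty|\mathcal F_n)$ from below. Note that on $\{k<T\}$ we have $\|z_k\|\le R+2$, and hence $\mathbf E[\|\xi_k\|^2|\mathcal F_k]\le s^2$.

*Step 4: a change of measure.* Let $\eta_k=P_V\xi_k/\|P_V\xi_k\|$, with the convention $0/0=0$. Define a self-adjoint operator on $V$ by

$$M_kw=\mathbf E[\langle\eta_k\mid w\rangle P_V\xi_k|\mathcal F_k].$$

On $\{k<T\}$, (9) and the Cauchy-Schwarz inequality give, for $w\in V$,

$$\nu^2\|w\|^2\le\mathbf E\Big[\frac{\langle\xi_k\mid w\rangle^2}{\|P_V\xi_k\|}\Big|\mathcal F_k\Big]\,\mathbf E\big[\|P_V\xi_k\|\,\big|\mathcal F_k\big]\le s\langle M_kw\mid w\rangle.$$

Almost surely this holds on a countable dense subset of $V$, hence on all of $V$. Thus $\|M_k^{-1}\|\le s/\nu^2$. Set

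$$\varphi_k=\big\langle\eta_k-\mathbf E[\eta_k|\mathcal F_k]\ \big|\ M_k^{-1}e\big\rangle\ \text{ on }\{k<T\},\qquad\varphi_k=0\ \text{ on }\{k\ge T\}.$$

Then $|\varphi_k|\le b$ and $\mathbf E[\varphi_k|\mathcal F_k]=0$. On $\{k<T\}$, the vector $v_k=\mathbf E[\varphi_k\xi_k|\mathcal F_k]$ satisfies $P_Vv_k=e$ and $\|v_k\|\le bs$. Consequently,

$$v_k-e\in V^\perp,\qquad\|v_k-e\|\le bs. \tag{14}$$

Set $\ell_k=1+(K\tau_k/\rho_n)\varphi_k$ and $L_k=\prod_{j=n}^{k-1}\ell_j$. By (12) and $\rho_k\le\rho_n$, we have $\ell_k\in[0,2]$. So $(L_k)_{k\ge n}$ is a nonnegative martingale with $L_n=1$, and

$$\mathbf E[L_k^2|\mathcal F_n]\le\prod_{j\ge n}\Big(1+\frac{K^2b^2\tau_j^2}{\rho_n^2}\Big)\le\exp(K^2b^2). \tag{15}$$

*Step 5: tracking the target.* Let $W_k=\|z_{k\wedge T}-p_{k\wedge T}\|^2$. On $\{k<T\}$,

$$z_{k+1}-p_{k+1}=(y_k-p_k)+(\tau_k\xi_k-\delta_ke).$$

By (12), $\delta_k\|e\|\le\tau_k$. Hence

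$$\begin{aligned}\mathbf E[\ell_k(\tau_k\xi_k-\delta_ke)|\mathcal F_k]&=\delta_k(v_k-e),\\ \mathbf E[\ell_k\|\tau_k\xi_k-\delta_ke\|^2|\mathcal F_k]&\le2(s^2+1)\tau_k^2.\end{aligned}$$

Since $P_Zy_k-p_k\in V$, (14) and (8) give $\langle y_k-p_k\mid v_k-e\rangle\le bs\,d_Z(y_k)\le bs\,d_k$. Applying (8) with $p=p_k$, we obtain

$$\mathbf E[\ell_kW_{k+1}|\mathcal F_k]\le W_k-\lambda_kg(d_k)d_k^2+2bs\,\delta_kd_k+2(s^2+1)\tau_k^2. \tag{16}$$

We bound the third term in two cases. If $d_k\le\rho_n/K$, then $2bs\,\delta_kd_k\le2bs\,\tau_k^2$. If $d_k>\rho_n/K$, then (12) gives

$$2bs\,\delta_kd_k\le2bsK^2\frac{\tau_k^2}{\rho_n^2}d_k^2\le2bsK^2\varepsilon_kd_k^2\le\lambda_kg(d_k)d_k^2.$$

In both cases, (16) yields $\mathbf E[\ell_kW_{k+1}|\mathcal F_k]\le W_k+C\tau_k^2$. This also holds on $\{k\ge T\}$, where $\ell_k=1$ and $W_{k+1}=W_k$. Multiplying by $L_k$ and summing, we get

$$\mathbf E[L_kW_k|\mathcal F_n]\le d_n^2+C\rho_n^2\le(1+C)\rho_n^2.$$

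On $\{T\le k\}$, we have $W_k\ge K^2r^2\rho_n^2/4=2(1+C)\rho_n^2$. Therefore $\mathbf E[L_k1_{\{T\le k\}}|\mathcal F_n]\le1/2$. By the Cauchy-Schwarz inequality and (15),

$$\tfrac14\le\mathbf E[L_k1_{\{T>k\}}|\mathcal F_n]^2\le\exp(K^2b^2)\,\mathsf P(T>k|\mathcal F_n).$$

Letting $k\to\infty$ proves (13).

*Step 6: conclusion.* By Lévy's zero-one law, $\mathsf P(z_\infty\in\operatorname{ri}Z|\mathcal F_n)$ converges almost surely to the indicator of $\{z_\infty\in\operatorname{ri}Z\}$. On $\Omega_R$, Step 2 and (13) show that this sequence is infinitely often above a positive constant. Its limit is therefore $1$. ∎

The next example shows that the decay condition (10) cannot be dropped, and that it gives the right threshold for power sequences.

**Example 9.** Let $Q\colon\mathbb R\to[0,1]$ be nondecreasing and $1$-Lipschitz, with $\operatorname{zer}Q=Z=\,]-\infty,0]$. Let $\lambda_n=\tau_n\in\,]0,1]$ be square-summable but not summable, and let the $\xi_n$ be independent uniform signs. Consider

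$$z_{n+1}=z_n-\lambda_nQz_n+\lambda_n\xi_n.$$

This is Algorithm 1 with $m=1$, $A_1=0$ and $\gamma=\beta=1$, and (9) holds. Set $S_n=\sum_{k\ge n}\lambda_k\xi_k$. Suppose that $\delta_n\downarrow0$ and $N\in\mathbb N$ satisfy

$$\mathsf P(|S_n|\le\delta_n\text{ for all }n\ge N)>0,\qquad\lambda_nQ(2\delta_n)\le\delta_n-\delta_{n+1}\ \text{ for all }n\ge N. \tag{17}$$

Then, for large $z_0$, the limit is the boundary point $0$ with positive probability.

Indeed, $w_n=z_n+S_n$ satisfies $w_{n+1}=w_n-\lambda_nQ(w_n-S_n)$, and the right-hand side is nondecreasing in $w_n$. On the event in (17), we have $w_N\ge\delta_N$ if $z_0$ is large. For $n\ge N$, the inequality $w_n\ge\delta_n$ implies $w_{n+1}\ge\delta_n-\lambda_nQ(2\delta_n)\ge\delta_{n+1}$. So the limit is nonnegative, and it lies in $Z$ by Theorem 6.

(i) *No sequence $(\lambda_n)$ works for all problems.* By Egorov's theorem, some strictly decreasing sequence $\delta_n\to0$ satisfies the first part of (17). Set $c_k=\min\{1,\delta_0-\delta_1,\dots,\delta_{k-1}-\delta_k\}$. The second part then holds for

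$$Qt=\sum_{k\ge1}2^{-k}c_k\min\{(t-2\delta_k)_+,1\}.$$

(ii) *The threshold in (10) is sharp for powers.* Let $q>2$, $Qt=\min\{t_+,1\}^{q-1}/(q-1)$, and $\lambda_n=(n+1)^{-\alpha}$ with $\alpha\in\,]1/2,1]$. Then (8) holds with $g_R(t)=c_R\min\{t,1\}^{q-2}$ for some $c_R>0$, and (10) holds exactly when $\alpha<q/(2q-2)$.

If $\alpha>q/(2q-2)$, choose $b$ with $(1-\alpha)/(q-2)<b<\alpha-1/2$, and set $\delta_n=(n+1)^{-b}$. The series $\sum\lambda_k\xi_k/\delta_k$ converges almost surely, so $S_n=o(\delta_n)$ by summation by parts. Also $\lambda_nQ(2\delta_n)=o(n^{-b-1})$. Thus (17) holds for large $N$.

### 4.2. Application to splitting methods

Besides Algorithm 1, we consider the case where $m=2$ and $Q$ is known exactly. We then perturb the method of [10] by independent standard Gaussian vectors $\xi_n$.

**Algorithm 2** Perturbed three-operator splitting

> **for** $n=0,1,2,\dots$ **do**
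> $\quad x_{1,n}=J_{\gamma A_1}z_n$ and $a_{1,n}=(z_n-x_{1,n})/\gamma$
> $\quad u_n=2x_{1,n}-z_n-\gamma Qx_{1,n}$
> $\quad x_{2,n}=J_{\gamma A_2}u_n$ and $a_{2,n}=(u_n-x_{2,n})/\gamma$
> $\quad z_{n+1}=z_n+\lambda(x_{2,n}-x_{1,n})+\tau_n\xi_n$
> **end for**

This is the recursion (4) on $\mathcal G=\mathcal H$ with $\lambda_n\equiv\lambda$, where $F$ is given by Lemma 2 with $(A,B,C)=(A_2,A_1,Q)$. Here $\Lambda\colon(x,a)\mapsto x+\gamma a_1$ is a bijection from $\mathcal P$ onto $Z=\operatorname{zer}F$.

For either algorithm, define $g_R(0)=0$ and, for $t>0$,

$$g_R(t)=\min\Big\{1,\ \inf\Big\{\frac{\|Fz\|^2}{d_Z(z)^2}\ \Big|\ \|z\|\le R,\ d_Z(z)\ge t\Big\}\Big\}. \tag{18}$$

This function is nondecreasing in $t$ and nonincreasing in $R$. In finite dimension, it is positive for $t>0$ by compactness.

**Theorem 10.** *In Problem 1, let $\mathcal H$ be finite-dimensional, and let $\gamma\in\,]0,4\beta[$ and $\kappa=1-\gamma/(4\beta)$. Consider one of the following methods:*

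- *Algorithm 1 under the assumptions of Theorem 6, where $\tau_n=\lambda_n$ and the noise (7) satisfies (9) for $V=\operatorname{span}(Z-Z)$;*
- *Algorithm 2, where $\lambda\in\,]0,2\kappa[$ and $(\tau_n)$ is positive and square-summable.*

*Then the following hold.*

(i) *If (10) holds for the functions (18), then almost surely $x_{i,n}\to x$ and $a_{i,n}\to a_i$ for every $i$, where*

$$(x,a_1,\dots,a_m)\in\operatorname{ri}\mathcal P.$$

(ii) *Condition (10) holds in each of the following cases, where $c>0$ is any constant compatible with (3).*

  (a) *The graphs of the $A_i$ are finite unions of polyhedra, $Q$ is affine, and $\tau_n=c(n+1)^{-\alpha}$ with $\alpha\in\,]1/2,1[$. For Algorithm 2, one may also take $\tau_n=c\exp(-n^\alpha)$ with $\alpha\in\,]0,1[$.*

  (b) *The graphs of the $A_i$ are semialgebraic, $Q$ is semialgebraic or real analytic, and*

$$\tau_n=\frac{c}{\sqrt{n+2}\,\log(n+2)}.$$

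(iii) *For every instance of Problem 1, some sequence $(\tau_n)$ satisfies both (3) and (10).*

*Proof.* (i): Set $y_n=z_n-\lambda_nFz_n$. By (5), inequality (8) holds with $\min\{1,\theta\}g_R$ in place of $g_R$, and this factor does not affect (10). Gaussian vectors satisfy (1) and (9). Theorem 8 therefore gives $z_n\to z_\infty\in\operatorname{ri}Z$ for both methods.

By Lemma 3(i) and [29, Theorem 6.6], $\operatorname{ri}Z=\Lambda(\operatorname{ri}\mathcal P)$. So $z_\infty=\Lambda(x,a)$ with $(x,a)\in\operatorname{ri}\mathcal P$. The pair $(x_{i,n},a_{i,n})$ is a fixed continuous function of $z_n$, and its value at $\Lambda(x,a)$ is $(x,a_i)$.

(ii)(a): The graph of $F$ is a finite union of polyhedra. By Robinson's theorem [28], there is a constant $C$ such that $d_Z(z)\le C\|Fz\|$ whenever $\|Fz\|$ is small enough. The same bound then holds on each ball, with another constant. Hence $\inf_{t>0}g_R(t)>0$, and (10) reduces to $\varepsilon_n=o(\lambda_n)$. For the power sequence, $\varepsilon_n=O(1/n)$. For the exponential sequence, $\tau_{n+1}/\tau_n\to1$, so $\varepsilon_n\to0$.

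(ii)(b): The functions $\|F(\cdot)\|^2$ and $d_Z$ are continuous and subanalytic, and they have the same zeros. By the Łojasiewicz inequality [3, Theorem 6.4], for each $R$ there are $c_R>0$ and $q\ge2$ such that $\|Fz\|^2\ge c_Rd_Z(z)^q$ when $\|z\|\le R$. Thus $g_R(t)\ge\min\{1,c_Rt^{q-2}\}$ for $t>0$. Now $\rho_n^2$ is of order $1/\log n$, while $\varepsilon_n/\lambda_n=O(n^{-1/2})$. This gives (10).

(iii): For $t\in\,]0,1[$, set $G(t)=t\,g_{1/t}(t^2)$. This function is positive and nondecreasing, and $G(t)\le t\,g_R(t/K)$ when $t\le\min\{1/R,1/K\}$. Take $\rho_0\in\,]0,\kappa[$ and define recursively

$$\tau_n=\rho_n^2G(\rho_n),\qquad\rho_{n+1}^2=\rho_n^2-\tau_n^2.$$

Then $0<\tau_n<\rho_n<\kappa$. Moreover $\rho_n\to0$, since otherwise $(\tau_n)$ would be bounded away from zero. Hence $\rho_n^2=\sum_{k\ge n}\tau_k^2$ and $\varepsilon_n=\tau_nG(\rho_n)$, which gives (10). Finally, $\prod_n(1-\varepsilon_n)=0$, so $\sum\tau_n\ge\sum\varepsilon_n=\infty$. ∎

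**Remark 11.**

(i) Sampling noise alone can ensure (9). Suppose that the $r_{i,n}$ are conditionally independent in $i$, and that $\mathbf E[|\langle r_{i,n}-Q\overline x_n\mid w\rangle|\,|\mathcal F_n]\ge\nu_0\|w\|$ for some $\nu_0>0$ and all $w\in\mathcal H$. Then (9) follows from Jensen's inequality. No density is required. If the samples are degenerate, adding independent Gaussian vectors of any fixed positive variance restores (9).

(ii) In the polyhedral case, Algorithm 2 with $\tau_n=c\exp(-n^\alpha)$ satisfies $d_Z(z_n)=O(\exp(-n^\alpha/2))$ almost surely, by Theorem 8(i). Maximal complementarity is thus compatible with a nearly linear rate.

## 5. Finite identification

**Corollary 12.** *Let $\mathcal H$ be finite-dimensional, let $f_1,\dots,f_m\in\Gamma_0(\mathcal H)$, and let $h\colon\mathcal H\to\mathbb R$ be convex with a $\beta^{-1}$-Lipschitz gradient. Consider the problem*

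$$\underset{x\in\mathcal H}{\text{minimize}}\ \ f_1(x)+\dots+f_m(x)+h(x),$$

*and suppose that some point $x^\circ$ satisfies*

$$-\nabla h(x^\circ)\in\operatorname{ri}\big(\partial f_1(x^\circ)+\dots+\partial f_m(x^\circ)\big). \tag{19}$$

*Apply either method of Theorem 10 with $A_i=\partial f_i$ and $Q=\nabla h$, and suppose that (10) holds. Then, almost surely and for every $i$:*

(i) *the limit $(x,a)$ satisfies $a_i\in\operatorname{ri}\partial f_i(x)$ and $\partial f_i(x)=\partial f_i(x^\circ)$;*

(ii) *if $f_i$ is partly smooth at $x$ relative to $\mathcal M_i$, then $x_{i,n}\in\mathcal M_i$ for all large $n$;*

(iii) *if $f_i$ is polyhedral, then $\partial f_i(x_{i,n})=\partial f_i(x^\circ)$ for all large $n$.*

*If all the $f_i$ are polyhedral, $h$ is affine, and the problem has a minimizer of finite value, then a point satisfying (19) exists.*

*Proof.* The relative interior of a sum of convex sets is the sum of their relative interiors [29, Corollary 6.6.2]. So (19) provides $(x^\circ,a^\circ)\in\mathcal P$ with $a_i^\circ\in\operatorname{ri}\partial f_i(x^\circ)$ for all $i$. Theorem 10(i) and Lemma 3(ii) give (i), and Lemma 4 gives (ii) and (iii).

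The last assertion is a form of the Goldman-Tucker theorem [14]. Let $\phi$ be the objective, and take $x^\circ\in\operatorname{ri}\operatorname{argmin}\phi$. If $0\notin\operatorname{ri}\partial\phi(x^\circ)$, then proper separation gives $w$ with $\phi'(x^\circ;w)=0<\phi'(x^\circ;-w)$. As $\phi$ is polyhedral, $x^\circ+tw$ is a minimizer for small $t>0$. By the choice of $x^\circ$, so is $x^\circ-tw$, a contradiction. The polyhedral sum rule [29, Theorem 23.8] now yields (19). ∎

We now specialize to conic programs. Let $\mathcal K$ be either $\mathbb R_+^N$ or the cone of positive semidefinite $N\times N$ matrices, and identify vectors with diagonal matrices. Let $\mathcal L$ be an affine subspace, and consider minimizing $\langle v\mid x\rangle$ over $\mathcal K\cap\mathcal L$. We call $(x,s)$ an *optimal pair* if

$$x\in\mathcal K\cap\mathcal L,\qquad s\in\mathcal K,\qquad v-s\perp\mathcal L-\mathcal L,\qquad\langle x\mid s\rangle=0.$$

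Take $A_1=N_{\mathcal K}$, $A_2=N_{\mathcal L}$ and $Q\equiv v$. Algorithm 2 is then perturbed Douglas-Rachford splitting. Since $\beta$ is arbitrary, all $\gamma>0$ and $\lambda\in\,]0,2[$ are admissible.

**Corollary 13.** *Suppose that an optimal pair exists. Apply either method of Theorem 10 with $(\tau_n)$ as in (ii)(b), or as in (ii)(a) if $\mathcal K=\mathbb R_+^N$. Set $s_n=-a_{1,n}$. Then, almost surely:*

(i) *$(x_{1,n},s_n)$ converges to an optimal pair $(x,s)$, and every optimal pair $(x',s')$ satisfies $\operatorname{ran}x'\subset\operatorname{ran}x$ and $\operatorname{ran}s'\subset\operatorname{ran}s$;*

(ii) *if $x'+s'$ is nonsingular for some optimal pair, then $\operatorname{rank}x_{1,n}=\operatorname{rank}x$ and $\operatorname{rank}s_n=\operatorname{rank}s$ for all large $n$;*

(iii) *if $\mathcal K=\mathbb R_+^N$, then for all large $n$ the supports of $x_{1,n}$ and $s_n$ equal those of $x$ and $s$, and they form the optimal partition of $\{1,\dots,N\}$.*

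*Proof.* The set $\mathcal P$ consists of the triples $(x,-s,s-v)$ with $(x,s)$ optimal. By Theorem 10, the limit $(x,s)$ lies in the relative interior of the set of optimal pairs. So for each optimal pair $(x',s')$ there is $t>0$ with $x-tx'\in\mathcal K$ and $s-ts'\in\mathcal K$. This gives (i).

Under the assumption of (ii), it follows that $\operatorname{rank}x+\operatorname{rank}s=N$. The rank is lower semicontinuous, and $x_{1,n}s_n=0$ gives $\operatorname{rank}x_{1,n}+\operatorname{rank}s_n\le N$. Hence (ii) holds.

For linear programs the assumption of (ii) always holds [14]. The supports of $x_{1,n}$ and $s_n$ eventually contain those of $x$ and $s$, and (iii) follows. ∎

Without noise, these conclusions fail.

**Example 14.** Let $\mathcal H=\mathbb R$, let $f_1=|\cdot|$, let $f_2$ be the indicator function of $\{0\}$, and let $h$ be as in Corollary 12. The unique solution is $0$, condition (19) holds, and the multiplier $a_1$ ranges over $[-1,1]$. Run Algorithm 2 with $\tau_n\equiv0$, $\lambda\in\,]0,1[$ and $z_0>\gamma$. Then

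$$x_{1,n}=(1-\lambda)^n(z_0-\gamma)\neq0,\qquad a_{1,n}=1\qquad\text{for all }n.$$

The limit is not strictly complementary, and the active manifold $\{0\}$ of $f_1$ is never reached. No perturbation of $h$ changes this.

**Remark 15.** We compare these results with earlier work and note their limits.

(i) Identification for Douglas-Rachford and forward-Douglas-Rachford splitting is proved in [19, 21] under the assumption that the limit is strictly complementary. The same assumption underlies the local linear rate for semidefinite programs in [17]. Without it, enlarged or partial forms of identification are available [13, 20]. Corollary 12 replaces the assumption by (19), which concerns only the problem. When the subdifferential sum rule holds, (19) is satisfied for almost every linear perturbation of the objective that has a minimizer [11].

(ii) The stochastic identification results of [12, 18, 24] involve one proximal term and assume a nondegenerate solution or limit. The work [24] also allows nonconvex losses, which we do not.

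(iii) Condition (9), and the use of a conditional lower bound together with a zero-one law, come from the theory of avoidance of unstable equilibria [4, 22]; see [25] for recent work. That theory relies on a repelling direction. The points avoided in Theorem 8 have none, since (8) makes every point of $Z$ Lyapunov stable for the noiseless iteration. The change of measure in Step 4 is a discrete form of Girsanov's. Example 9(ii) is related to the touchpoints of urn processes in [23].

(iv) Our results on the location of the limit are qualitative. We do not bound the identification time, and the constant in (13) can be very small.
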